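# SHARP MOMENT CONDITIONS FOR CHOOSING A REGULAR PARTITION IN HETEROSCEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Piecewise polynomials are fitted by least squares on regular partitions of $[0,1]^p$ with at most $K_n$ cells, where $\sqrt n\le K_n=o(n/\log n)$. The design density is bounded away from zero and infinity, the errors are nondegenerate and no model is exact. The Burman–Chen criterion is shown to be asymptotically optimal whenever $EY^4<\infty$. Under a moment condition of any smaller order, no estimator always comes within a bounded factor of the best fit. For partitions into cubes the critical order is $2+2/p$. For splines of positive degree with equispaced knots, any order above two is enough.

*Key words and phrases.* Heteroscedastic regression, asymptotic optimality, regressogram, cross-validation, lower bound.

## 1. Introduction.

Consider $n$ independent copies of a pair $(X,Y)$ with $X$ in $[0,1]^p$, and write $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Burman and Chen (1989) gave a criterion for choosing among estimates of $m$ when $\sigma^2$ is not constant. For piecewise polynomials and splines they showed, with no smoothness assumption on $m$, that the chosen estimate has asymptotically the smallest loss. They assumed that $\sup_xE(Y^8\mid X=x)<\infty$, which bounds both $m$ and $\sigma^2$. Moment bounds that are uniform in $x$ are also used by Li (1987), Andrews (1991) and Hansen (2014). Arlot (2009) and Navarro and Saumard (2017) obtained nonasymptotic results for regressograms and piecewise polynomials, respectively, with main theorems for bounded responses. Caron Parte, Dedecker and Michel (2026) allow an unbounded variance function and derive rates over Hölder classes. The closest lower bounds known to us are those of Audibert (2009), who found the worst case rates for aggregating a finite set of functions when $Y$ has only an unconditional moment. These do not tell us whether optimal selection is possible for a given classical method and a fixed distribution.

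Here we determine how far the condition of Burman and Chen can be weakened on the scale of unconditional moments. In the setting of Section 2, the condition $EY^4<\infty$ is enough for piecewise polynomials on regular partitions. The order four cannot be lowered, even by a slowly varying factor, for any estimator. This is so even if $X$ is uniform, the errors are conditionally normal, $\sigma$ is known and $m$ is a step function with one jump. The cause is that two regular grids can have points very close together, and a large variance on the sliver between them conceals which grid is right. For cubes the slivers have a different size, and the critical order becomes $2+2/p$. Splines of positive degree cannot concentrate on slivers, and any order above two suffices for them. Below the critical order we also find the exact order of the extra cost of a partition.

Section 2 fixes the setting, and Section 3 states the results for piecewise polynomials and splines. The positive results come from a general theorem given in Section 4, and the negative ones from an example built in Section 5. Sections 6 and 7 contain the proofs.

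## 2. General setting and goal.

Throughout, $X$ has distribution $F$ on $I=[0,1]^p$ with a density $f$ bounded away from zero and infinity. We assume that $EY^2<\infty$ and $E\sigma^2(X)>0$. For $k\in\mathbb N^p$, divide the $j$th side of $I$ into $k_j$ equal intervals. This gives $\lambda_k=k_1\cdots k_p$ cells. Two index families $\mathcal K$ will be used:

- *rectangles*: $\mathcal K=\mathbb N^p$, in which case we put $d=1$;
- *cubes*: $\mathcal K=\{(a,\dots,a):a\in\mathbb N\}$, in which case we put $d=p$.

The first is the family of Burman and Chen. In both cases $k_j\le\lambda_k^{1/d}$. Put
$$q_*=2+2/d,\qquad D_n=\{k\in\mathcal K:\lambda_k\le K_n\},\qquad 1\le K_n=o(n/\log n).$$

Let $S_k$ be a finite dimensional space of functions attached to the $k$th partition. Let $\hat m_k$ be the least squares fit in $S_k$, with residuals $\hat\varepsilon_{ki}$ and leverages $h_{ki}$. The Burman–Chen criterion and the loss are
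$$T_n(k)=n^{-1}\sum_i\hat\varepsilon_{ki}^2(1+2h_{ki}),\qquad L_n(k)=\int(\hat m_k-m)^2\,dF.$$
A rule $\hat k$ is called optimal if
$$L_n(\hat k)\Big/\min_{k\in D_n}L_n(k)\to_P1.$$
With probability tending to one all the fits are unique (see Section 6), so their definition in other cases is immaterial.

*Notation and conventions.* The norm and inner product of $L^2(F)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random variable $e$, $\|e\|_q=(E|e|^q)^{1/q}$. Let $W_k(x,x')$ be the kernel of the orthogonal projection of $L^2(F)$ onto $S_k$, and let $m_k$ be the projection of $m$. Put
$$e_k=Y-m_k(X),\qquad b_k=\|m_k-m\|^2,\qquad w_k=E\{e_k^2W_k(X,X)\}.$$
Order symbols involving a free index $k$ hold uniformly over $D_n$. Positive constants $c,C$ do not depend on $n$ or $k$ and may change from line to line.

REMARK 2.1. All results for $T_n$ also hold for the cross-validation criterion $n^{-1}\sum_i\hat\varepsilon_{ki}^2(1-h_{ki})^{-2}$. The proof of Lemma 4.2 covers both.

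## 3. Applications.

### 3.1. *Piecewise polynomials.*

Fix $v\ge0$, and let $S_k$ consist of the functions that are polynomials of total degree at most $v$ on each cell. The lower bounds use the model
$$Y=m(X)+\sigma(X)Z,\tag{3.1}$$
where $X$ is uniform on $I$ and $Z$ is standard normal and independent of $X$. An estimator $\check m_n$ is any measurable function of the sample with values in $L^2(F)$. It need not be one of the fits $\hat m_k$, and it may depend on $\sigma$.

**THEOREM 3.1.** *Suppose that $K_n\ge\sqrt n$. Let $\Phi\ge0$ be nondecreasing with $\Phi(y)=o(y^{q_*})$ as $y\to\infty$. There are a function $\sigma\ge1$, a class $\mathcal M$ of indicator functions lying in none of the $S_k$, and sample sizes $n_1<n_2<\cdots$ such that, under (3.1):*

*(i) $\sup_{m\in\mathcal M}E\Phi(|Y|)<\infty$.*

*(ii) For every sequence of estimators there is an $m\in\mathcal M$ for which*
$$\|\check m_n-m\|^2\Big/\min_{k\in D_n}L_n(k)\to_P\infty\quad\text{along }n=n_j.\tag{3.2}$$

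*For rectangles, every member of $\mathcal M$ has the form $1\{x_1<\theta\}$.*

The next result shows that the critical moment itself is enough.

**THEOREM 3.2.** *Suppose that $m$ lies in none of the $S_k$ and $E|Y|^{q_*}<\infty$. Then the minimizer of $T_n$ over $D_n$ is optimal.*

When only $q<q_*$ moments are available, a partition with $\lambda$ cells costs $\lambda^{q_*/q}/n$ in place of $\lambda/n$.

**THEOREM 3.3.** *Let $2<q<q_*$ and $\gamma=q_*/q$.*

*(i) Suppose that $m$ lies in none of the $S_k$ and $E|Y|^q<\infty$. For any fixed $\beta>0$, the minimizer $\hat k$ of $T_n(k)+\beta\lambda_k^\gamma/n$ over $D_n$ satisfies*
$$L_n(\hat k)\le(1+o_p(1))\min_{k\in D_n}\{L_n(k)+\beta\lambda_k^\gamma/n\}.$$

*(ii) Suppose that $K_n\ge\sqrt n$, and let $0<\beta_n\to0$. Then Theorem 3.1 holds for $\Phi(y)=y^q$ with the denominator in (3.2) replaced by either of*
$$\min_{k\in D_n}\{L_n(k)+\beta_n\lambda_k^\gamma/n\},\qquad\beta_nn^\rho\min_{k\in D_n}L_n(k),$$
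*where $\rho=2(q_*-q)/\{q_*(q+2)\}$.*

For example, with $p=1$ and three moments, every estimator can be made to lose a factor $n^{1/10}/\log n$ against the best regressogram along a subsequence.

### 3.2. *Splines with equispaced knots.*

Now fix $v\ge1$. Let $S_k$ be the tensor product of the spaces of $C^{v-1}$ splines of degree $v$ with knot spacings $1/k_1,\dots,1/k_p$. Either index family may be used.

**THEOREM 3.4.** *Suppose that $m$ lies in none of the $S_k$ and $E|Y|^q<\infty$ for some $q>2$. Then the minimizer of $T_n$ over $D_n$ is optimal.*

REMARK 3.1. The positive results allow $m$ and $\sigma^2$ to be unbounded, and $\sigma^2$ may vanish on part of $I$. They also widen the range $K_n=o(n^{1-\alpha})$ of Burman and Chen.

REMARK 3.2. We do not know whether Theorem 3.4 holds for $q=2$. Quantile partitions, kernels and nearest neighbors are not treated here.

## 4. Main results.

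### 4.1. *Selection under general assumptions.*

The spaces $S_k$ are now arbitrary, subject to three conditions. The first two hold for all $k$ and $x$.

**(C1)** $c\lambda_k\le W_k(x,x)\le C\lambda_k$.

**(C2)** $\int|W_k(x,x')|\,dF(x')\le C$.

**(C3)** There are $q_0>2$, $r\ge1$ and $C$ with the following property. Let $\tau>0$, $l\in\mathcal K$, $s\in S_l$, $\Lambda\ge\lambda_l$ and $\mathcal E\subset\{k\in\mathcal K:\lambda_k\le\Lambda\}$. If $s_k\in S_k$ and $\|s_k-s\|^2\le\tau$ for each $k\in\mathcal E$, then
$$\sum_{k\in\mathcal E}\left(\frac{\|s_k-s\|_\infty^2}{\Lambda^{q_0/2}\tau}\right)^r\le C\,\frac{\lambda_l}{\Lambda}.$$

Condition (C3) limits how sharply the difference of two fits can peak. It also limits how many differences come close to this bound, which is what lets us reach the critical moment.

For the rest of this section assume (C1)–(C3), $b_k>0$ for all $k$, and $E|Y|^q<\infty$ with $2<q\le q_0$. Fix $\beta\ge0$, with $\beta>0$ if $q<q_0$, and put
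$$\pi_k=\beta\lambda_k^{q_0/q},\qquad u_k=nb_k+w_k+\pi_k.$$

**LEMMA 4.1.** $nL_n(k)=nb_k+w_k+o_p(u_k)$.

**LEMMA 4.2.** *There is a random variable $\Xi_n$, not depending on $k$, such that*
$$nT_n(k)=\Xi_n+nb_k+w_k+o_p(u_k).$$

Thus $nL_n(k)+\pi_k$ and $nT_n(k)+\pi_k-\Xi_n$ both equal $u_k(1+o_p(1))$, uniformly in $k$. This gives the following.

**THEOREM 4.3.** *If $\hat k$ minimizes $nT_n(k)+\pi_k$ over $D_n$, then*
$$\{nL_n(\hat k)+\pi_{\hat k}\}\Big/\min_{k\in D_n}\{nL_n(k)+\pi_k\}\to_P1.$$

### 4.2. *Some technical results.*

Besides Bernstein's inequality we use two published bounds. The first follows from Theorem 1.1 of Tropp (2012).

**THEOREM 4.4.** *Let $M_1,\dots,M_n$ be i.i.d. nonnegative definite $N\times N$ matrices with mean $\mathrm{Id}$ and norm at most $R$. For $0<\delta<1$,*
$$P\Big(\Big\|n^{-1}\sum_iM_i-\mathrm{Id}\Big\|>\delta\Big)\le2N\exp\{-n\delta^2/(3R)\}.$$

The second is Talagrand's inequality in the form of Klein and Rio (2005, Theorems 1.1 and 1.2).

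**THEOREM 4.5.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a Euclidean space with $\|\xi_i\|\le R$. Put $V=\|\sum_i\xi_i\|$ and $\Sigma=2R\,EV+\sup_{\|g\|=1}\sum_iE\langle\xi_i,g\rangle^2$. For $x>0$,*
$$P(|V-EV|\ge x)\le2\exp\{-x^2/(2\Sigma+3Rx)\}.$$

**LEMMA 4.6.** *We have $c\lambda_k\le w_k\le C\lambda_k$, $u_k\ge c\lambda_k^{q_0/q}$ and $\min_{k\in D_n}u_k\to\infty$. Moreover, $\sum_{k\in D_n}\exp(-\alpha u_k^\delta)\to0$ for all $\alpha,\delta>0$.*

**LEMMA 4.7.** *(i) $\|m_k\|_\infty\le C\lambda_k^{1/q}$ and $\|e_k\|_q\le C$.*

*(ii) For each $\eta>0$ there is an $M$ such that every $e_k$ can be written as $e_k'+e_k''$ with $|e_k'|\le M$ and $\|e_k''\|_q\le\eta$.*

*(iii) For any random variable $e$ and bounded function $g$,*
$$E\{e^2g(X)^2\}\le\|e\|_q^2\,\|g\|_\infty^{4/q}\,\|g\|^{2-4/q}.$$

Comparison of the supremum and $L^2$ norms is a familiar tool for least squares with few moments; see Kuchibhotla and Patra (2022).

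## 5. An example.

We first give the idea informally. The cubes $[0,1/a]^d$ and $[0,1/(a+1)]^d$ differ by a sliver of volume about $a^{-d-1}$. If the variance on the sliver is $\sigma^2$, their indicators cannot be distinguished until $n$ is about $\sigma^2a^{d+1}$. At that sample size any estimator loses about $\sigma^2/n$, while the correct partition loses about $a^d/n$. A finite $q$th moment permits $\sigma^q$ to be of order $a^{d+1}$. Then $\sigma^2$ is much larger than $a^d$ exactly when $q<q_*$.

Placing large noise where the candidates disagree is a known device; compare Audibert (2009) and Han and Wellner (2019). To get one distribution that is bad for infinitely many $n$, we randomize over infinitely many scales, as in the individual lower bounds of Györfi, Kohler, Krzyżak and Walk (2002, Chapter 3). Each scale must lie on a regular grid that also fits all the earlier ones.

Let $N_j\ge2^j$ be integers to be chosen. For a sequence $\omega$ with $\omega_j\in\{1,\dots,2^j\}$, put $a_0=1$, $\theta_0=0$ and
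$$a_j=a_{j-1}(N_j+\omega_j),\qquad\theta_j=\theta_{j-1}+a_j^{-1},\qquad R_j=[\theta_{j-1},\theta_j)^d\times[0,1]^{p-d}.$$
Since $a_j\ge3^j$, the sets $R_j$ lie in $I$. Let $m_\omega$ be the indicator of $\bigcup_jR_j$, let $m_{\omega,j}$ be that of $R_1\cup\dots\cup R_j$, and let $\mathcal M=\{m_\omega\}$. When $d=1$, $m_\omega=1\{x_1<\lim\theta_j\}$.

Let $k(j)\in\mathcal K$ have its first $d$ coordinates equal to $a_j$ and the others equal to 1. Since $a_i$ divides $a_j$ for $i\le j$,
$$m_{\omega,j}\in S_{k(j)},\qquad\|m_\omega-m_{\omega,j}\|^2=\sum_{i>j}a_i^{-d}\le2a_j^{-d}/N_{j+1}.\tag{5.1}$$

Fix $\omega_1,\dots,\omega_{j-1}$. The $2^j$ possible sets $R_j$ are nested. Any two differ in volume by at least $a_{j-1}^{-d}(2N_j)^{-d-1}$ and by at most $d2^jN_j^{-d-1}$. Remove the smallest from the largest, and let $G_j$ be the union of the resulting sets over all $\omega_1,\dots,\omega_{j-1}$.

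There is therefore a number $B_j\ge1$, depending only on $d,j,N_1,\dots,N_{j-1}$, such that with $\delta_j=N_j^{-d-1}/B_j$,
$$F(G_j)\le B_jN_j^{-d-1},\qquad\lambda_{k(j)}\le B_jN_j^d,\qquad\|m_{\omega,j}-m_{\omega',j}\|^2\ge16\delta_j.\tag{5.2}$$
The second bound holds for all $\omega$, and the third whenever $\omega$ and $\omega'$ first differ in place $j$.

Given levels $\sigma_j\ge1$, define $n_0=1$ and
$$\sigma(x)=\sup\big(\{1\}\cup\{\sigma_j:x\in G_j\}\big),\qquad n_j=\lfloor4^{-j}\sigma_j^2N_j^{d+1}/B_j\rfloor.$$
Put $\Psi(s)=E\{\Phi(1+s|Z|)+(1+s|Z|)^2\}$. We shall choose $N_j$ and $\sigma_j$ so that
$$B_jN_j^{-d-1}\Psi(\sigma_j)\le2^{-j},\qquad N_j\ge2^jn_{j-1},\qquad n_j\ge B_j^2N_j^{2d}.\tag{5.3}$$
The first condition gives $\sum_jF(G_j)<\infty$. Hence $\sigma$ is finite outside a null set, on which we redefine it to be 1. The other two make $n_j$ strictly increasing.

**LEMMA 5.1.** *Assume (3.1), (5.3) and $K_n\ge\sqrt n$.*

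*(i) No $m_\omega$ lies in any $S_k$, and $\sup_\omega E\{\Phi(|Y|)+Y^2\}<\infty$.*

*(ii) For every sequence of estimators there is an $\omega$ such that*
$$P_\omega(\|\check m_{n_j}-m_\omega\|^2<\delta_j)\to0.$$

*(iii) For every $\omega$, $k(j)\in D_{n_j}$ and $n_jL_{n_j}(k(j))=O_p(B_jN_j^d)$.*

## 6. Proofs of the results in Section 4.

PROOF OF LEMMA 4.6. Since $E\sigma^2(X)\le Ee_k^2\le EY^2$, (C1) gives the bounds on $w_k$. The lower bound on $u_k$ follows from these and the choice of $\beta$. For fixed $k$, $u_k\ge nb_k\to\infty$, and at most $\Lambda^p$ indices have $\lambda_k\le\Lambda$. Hence $\min u_k\to\infty$, and the sum tends to zero by dominated convergence. □

PROOF OF LEMMA 4.7. By (C1), $|W_k(x,x')|\le C\lambda_k$. With (C2), this bounds the $L^{q/(q-1)}(F)$ norm of $W_k(x,\cdot)$ by $C\lambda_k^{1/q}$. Hölder's inequality then gives the bound on $m_k$.

By (C2) and symmetry, the projections are uniformly bounded on $L^\infty(F)$ and $L^1(F)$, and hence on $L^q(F)$. So the linear maps $Y\mapsto e_k$ are uniformly bounded on $L^\infty$ and $L^q$. This completes (i). For (ii), apply these maps to a splitting of $Y$ into a bounded part and a part with small $L^q$ norm. Part (iii) follows from Hölder's inequality and $|g|^{2q/(q-2)}\le\|g\|_\infty^{4/(q-2)}g^2$. □

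PROOF OF LEMMA 4.1. Write $e_{ki}=Y_i-m_k(X_i)$. Define an operator $\hat A_k$ on $S_k$ and an element $\zeta_k$ of $S_k$ by
$$\langle\hat A_kg,g'\rangle=n^{-1}\sum_ig(X_i)g'(X_i),\qquad\zeta_k=n^{-1/2}\sum_ie_{ki}W_k(X_i,\cdot).$$
The summands of $\zeta_k$ are centered, so $E\|\zeta_k\|^2=w_k$. The normal equations read $\hat A_k(\hat m_k-m_k)=n^{-1/2}\zeta_k$. Therefore
$$nL_n(k)=nb_k+\|\hat A_k^{-1}\zeta_k\|^2,\qquad\sum_i\hat\varepsilon_{ki}^2=\sum_ie_{ki}^2-\langle\zeta_k,\hat A_k^{-1}\zeta_k\rangle.\tag{6.1}$$
By (C1), Theorem 4.4 applies to $\hat A_k$ with $N,R\le C\lambda_k$. Since $K_n=o(n/\log n)$ and $\operatorname{card}D_n\le K_n^p$,
$$\|\hat A_k-\mathrm{Id}\|=o_p(1).\tag{6.2}$$
So far only (C1) and $EY^2<\infty$ have been used. It remains to show that
$$\|\zeta_k\|^2=w_k+o_p(u_k).\tag{6.3}$$

Take $n$ so large that $K_n\le n$. Put $\kappa=1/2-1/q$ and $J=1\{|Y|\le n^{1/q}\}$. Since $nP(J=0)\to0$, all the $J_i$ equal 1 with probability tending to one. Lemma 4.7(i) and Hölder's inequality give
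$$|e_k|J\le Cn^{1/q},\qquad E|e_k|(1-J)\le Cn^{1/q-1},\qquad Ee_k^2(1-J)\le Cn^{-2\kappa}.\tag{6.4}$$

Let $\mu_k=E\{e_kJW_k(X,\cdot)\}=-E\{e_k(1-J)W_k(X,\cdot)\}$. Then $n^{1/2}\|\mu_k\|\le C\lambda_k^{1/2}n^{-\kappa}$. Put
$$\xi_i=n^{-1/2}\{e_{ki}J_iW_k(X_i,\cdot)-\mu_k\},\qquad V_k=\Big\|\sum_i\xi_i\Big\|.$$
It follows that $\|\zeta_k\|=V_k+o_p(\lambda_k^{1/2})$ and $EV_k^2=w_k+o(\lambda_k)$.

We have $\|\xi_i\|\le C\lambda_k^{1/2}n^{-\kappa}\le C\lambda_k^{1/q}$. If $g\in S_k$ and $\|g\|=1$, then $\|g\|_\infty^2\le C\lambda_k$, so Lemma 4.7(iii) gives
$$\sum_iE\langle\xi_i,g\rangle^2\le E\{e_k^2g(X)^2\}\le C\lambda_k^{2/q}.$$
Thus Theorem 4.5 applies with $R=C\lambda_k^{1/q}$ and $\Sigma\le C\lambda_k^{1-\kappa}$. Integrating its tail bound gives $\operatorname{Var}V_k\le C(\Sigma+R^2)=o(u_k)$. It also gives, for $0<\epsilon<1$,
$$P(|V_k-EV_k|>\epsilon u_k^{1/2})\le2\exp(-c\epsilon^2u_k^\kappa).$$
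By Lemma 4.6 the sum of these probabilities tends to zero. Hence $V_k^2=w_k+o_p(u_k)$, which proves (6.3). □

PROOF OF LEMMA 4.2. We first treat the correction term. The variable $e_k^2JW_k(X,X)/\lambda_k$ lies in $[0,Cn^{2/q}]$ and has mean $w_k/\lambda_k+o(1)\le C$. By Bernstein's inequality, its sample mean deviates from its expectation by more than $\epsilon\in(0,1)$ with probability at most $2\exp(-c\epsilon^2n^{2\kappa})$. A union bound gives
$$n^{-1}\sum_ie_{ki}^2W_k(X_i,X_i)=w_k+o_p(\lambda_k).$$
Moreover,
$$n^{-1}\sum_i(\hat\varepsilon_{ki}-e_{ki})^2W_k(X_i,X_i)\le C(\lambda_k/n)\langle\zeta_k,\hat A_k^{-1}\zeta_k\rangle=o_p(u_k).$$
By (6.2), uniformly in $i$ and $k$,
$$nh_{ki}=\langle W_k(X_i,\cdot),\hat A_k^{-1}W_k(X_i,\cdot)\rangle=(1+o_p(1))W_k(X_i,X_i).$$
These three relations and the Cauchy–Schwarz inequality yield $\sum_i\hat\varepsilon_{ki}^2h_{ki}=w_k+o_p(u_k)$. Together with (6.1)–(6.3), this gives
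$$nT_n(k)=\sum_ie_{ki}^2+w_k+o_p(u_k).\tag{6.5}$$
Since $\max_ih_{ki}=o_p(1)$, (6.5) also holds for cross-validation.

Let $l$ minimize $u_k$ over $D_n$; it is nonrandom. We take $\Xi_n=\sum_ie_{li}^2-nb_l$, and must show that
$$\sum_i(e_{ki}^2-e_{li}^2)=n(b_k-b_l)+o_p(u_k).\tag{6.6}$$
Put $g_k=m_k-m_l$ and $t_k=n\|g_k\|_\infty^2/u_k^{1+q/2}$. Then $\|g_k\|^2\le2b_k+2b_l\le4u_k/n$.

For an integer $j\ge1$ let $z=2^ju_l$. By Lemma 4.6, (C3) applies to $\mathcal E=\{k\in D_n:z/2\le u_k<z\}$ with $\Lambda=(z/c)^{q/q_0}$ and $\tau=4z/n$. It gives $\sum_{\mathcal E}t_k^r\le C2^{-jq/q_0}$. Summing over $j$,
$$\sum_{k\in D_n}t_k^r\le C.\tag{6.7}$$
In particular $\|g_k\|_\infty\le Cn^{-1/2}u_k^{1/2+q/4}$. Lemma 4.7(i) also gives $\|g_k\|_\infty\le Cu_k^{1/q}$. Raise these bounds to the powers $2/q$ and $1-2/q$ and multiply them. The result is
$$n^{1/q}\|g_k\|_\infty\le Cu_k^{1-2\kappa^2}.\tag{6.8}$$

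Let $\Delta_k=(e_k^2-e_l^2)J=-(e_k+e_l)g_k(X)J$. Since $E(e_k^2-e_l^2)=b_k-b_l$, (6.4) and (6.8) give
$$|\Delta_k|\le Cu_k^{1-2\kappa^2},\qquad|nE\Delta_k-n(b_k-b_l)|\le Cu_k^{1-2\kappa^2}=o(u_k).$$
For any $\eta>0$, parts (ii) and (iii) of Lemma 4.7 give
$$nE\Delta_k^2\le CM^2u_k+C\eta^2t_k^{2/q}u_k^2.$$

If $t_k=0$ then $\Delta_k=0$. Otherwise Bernstein's inequality shows that, for $0<\epsilon<1$,
$$P\Big(\Big|\sum_i(\Delta_{ki}-E\Delta_k)\Big|>\epsilon u_k\Big)\le2\exp(-\alpha u_k^{2\kappa^2})+2\exp(-c\epsilon^2\eta^{-2}t_k^{-2/q}).$$
Here $\alpha>0$ depends on $\epsilon$ and $\eta$, but $c$ does not. Since $e^{-x}\le Cx^{-qr/2}$, the last term is at most $C(\eta/\epsilon)^{qr}t_k^r$. By Lemma 4.6 and (6.7), the sum over $k$ is at most $o(1)+C(\eta/\epsilon)^{qr}$. Letting $n\to\infty$ and then $\eta\to0$ proves (6.6). □

## 7. Proofs of the results in Section 3.

We begin with two lemmas in one dimension. We then prove the positive results by checking (C1)–(C3), and finish with the lower bounds.

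Condition (C3) is unaffected by passing to an equivalent norm. So in the two lemmas, and whenever we check (C3), $\|\cdot\|$ is the Lebesgue $L^2$ norm.

Call $\{0,1/a,\dots,1\}$ the $a$-grid. Let $U_a$ be the space of piecewise polynomials of degree at most $v$ on this grid, or the space of splines of degree $v$, according to the case. Then $S_k\subset U_{k_1}\otimes\dots\otimes U_{k_p}$. Let $Q_a$ be the orthogonal projection of $L^2[0,1]$ onto $U_a$. For a space $U$ put
$$\nu(U)=\sup\{\|g\|_\infty^2/\|g\|^2:0\ne g\in U\}.$$
Bounding one variable at a time shows that $\nu(U\otimes U')\le\nu(U)\nu(U')$.

Let $\chi$ be a polynomial of degree at most $v$, let $H$ be an interval, and let $3H$ be the concentric interval three times as long. Equivalence of norms and scaling give
$$\sup_{3H}\chi^2\le C|H|^{-1}\int_H\chi^2.\tag{7.1}$$
In particular $\nu(U_a)\le Ca$.

Suppose that $a,a'\le A$. Call an interval of the common refinement of the two grids *short* if its length is below $1/(2A)$. Points of the same grid are at least $1/A$ apart. So a short interval has one endpoint in the $a$-grid only and the other in the $a'$-grid only. It has two neighbors, and neither is short, because two of any three consecutive points belong to the same grid.

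**LEMMA 7.1.** *For piecewise polynomials, $\nu(U_a+U_{a'})\le Caa'$. For splines with $v\ge1$, $\nu(U_a+U_{a'})\le C\max(a,a')$.*

PROOF. Every interval of the refinement has length at least $1/(aa')$, so (7.1) gives the first claim.

For the second, let $A=\max(a,a')$ and $g\in U_a+U_{a'}$. By (7.1), $|g|\le CA^{1/2}\|g\|$ on intervals that are not short. On a short interval $[y,z]$, the $C^{v-1}$ property gives $g(x)=\chi(x)+\alpha(x-y)^v$, where $\chi$ represents $g$ on the left neighbor. By (7.1), $|\chi|\le CA^{1/2}\|g\|$ on $[y,z]$. By continuity, $g(z)$ obeys the same bound. Hence so does $\alpha(z-y)^v$, and therefore $g$ on all of $[y,z]$. □

The next lemma says that if one good approximation has a nearly maximal peak in its error, then very few grids give good approximations.

**LEMMA 7.2.** *Consider piecewise polynomials. Let $\phi\in U_{a'}$ with $a'\le A$, let $\tau>0$ and $0<t\le1$, and put*
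$$\mathcal A=\{a\le A:\|(1-Q_a)\phi\|^2\le\tau\}.$$
*If $\|(1-Q_{a''})\phi\|_\infty^2\ge tA^2\tau$ for some $a''\in\mathcal A$, then $\operatorname{card}\mathcal A\le Ct^{-2}$, where $C$ depends only on $v$.*

PROOF. Since $\operatorname{card}\mathcal A\le A$, we may assume that $tA$ exceeds a large constant. Put $g=(1-Q_{a''})\phi$. In the common refinement of the $a'$- and $a''$-grids choose an interval $H$ with $\sup_Hg^2\ge tA^2\tau$. By (7.1),
$$|H|\le C/(tA^2),$$
so $H$ is short. Let $z$ be its endpoint in the $a'$-grid, and let $\Delta$ be the difference of the two polynomial pieces of $\phi$ that meet at $z$.

The function $Q_{a''}\phi$ has no break at $z$. So on $H$ we have $g=\chi\pm\Delta$, where $\chi$ represents $g$ on the neighbor across $z$. That neighbor is not short, whence $\sup_H\chi^2\le CA\tau\le tA^2\tau/4$. Consequently
$$\sup_H\Delta^2\ge tA^2\tau/4.\tag{7.2}$$

Now take any $a\in\mathcal A$. Let $\delta$ be the distance from $z$ to the $a$-grid, and put $\delta'=\min(\delta,1/A)$. Suppose that $\delta'>|H|$. On $(z-\delta',z+\delta')$ the function $(1-Q_a)\phi$ consists of two polynomial pieces whose difference is $\Delta$. Applying (7.1) to each piece gives
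$$\delta'\sup_{|y-z|\le\delta'}\Delta(y)^2\le C\tau.$$
By (7.2), $\delta'\le C/(tA^2)$. This bound also holds if $\delta'\le|H|$. Since $tA$ is large, $\delta'<1/A$, and so $\delta\le C/(tA^2)$.

Write $z=i/h$ in lowest terms, so that $h\le A$. Since $|H|\ge1/(ha'')$, we have $h\ge ctA$. For each $a\in\mathcal A$, the integer $ai$ is within $ah\delta\le C/t$ of a multiple of $h$. As $i$ is invertible modulo $h$, this confines $a$ to at most $C/t$ residue classes. Each class contains at most $A/h+1\le C/t$ positive integers not exceeding $A$. □

PROOF OF THEOREMS 3.2 AND 3.3(i). By Theorem 4.3 it suffices to check (C1)–(C3) with $q_0=q_*$.

Recall that $W_k(x,x)$ is the supremum of $g(x)^2/\int g^2dF$ over $0\ne g\in S_k$. The bound $\nu(S_k)\le C\lambda_k$ gives the upper half of (C1), and the indicator of the cell containing $x$ gives the lower half. Condition (C2) follows because $W_k(x,\cdot)$ vanishes outside that cell. In particular, taking $p=1$ and $f=1$, the $Q_a$ are uniformly bounded in the supremum norm.

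Let $Q_a^j$ be $Q_a$ acting on the $j$th variable. For any $h\in\mathbb N^p$,
$$1=Q_{h_1}^1\cdots Q_{h_p}^p+\sum_jQ_{h_1}^1\cdots Q_{h_{j-1}}^{j-1}(1-Q_{h_j}^j).$$
Hence, for bounded $g$,
$$\|g\|_\infty^2\le C\lambda_h\|g\|^2+C\max_j\|(1-Q_{h_j}^j)g\|_\infty^2.\tag{7.3}$$

In the notation of (C3), take $g=s_k-s$ and $h_j=\min(k_j,l_j)$. If $k_j\le l_j$, then $(1-Q_{h_j}^j)g=-(1-Q_{k_j}^j)s$. This function has squared norm at most $\tau$. It lies in the tensor product with factor $U_{k_j}+U_{l_j}$ in place $j$ and $U_{l_i}$ in each other place $i$. By Lemma 7.1 its squared supremum is at most $C\lambda_lk_j\tau$. The case $k_j>l_j$ is symmetric. Thus
$$\|s_k-s\|_\infty^2\le C\Lambda\tau\max_j\min(k_j,l_j).\tag{7.4}$$

Put $A=\Lambda^{1/d}$. Then $k_j,l_j\le A$ for all $j$, and $\Lambda^{q_*/2}=\Lambda A$. In this proof let $t_k=\|s_k-s\|_\infty^2/(\Lambda A\tau)$. By (7.4),
$$t_k\le C(\lambda_l/\Lambda)^{1/d}.\tag{7.5}$$
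We claim that
$$\operatorname{card}\{k\in\mathcal E:t_k\ge t\}\le Ct^{-2p-4},\qquad0<t\le1.\tag{7.6}$$
Since $t_k\le C$, summing (7.6) over dyadic values of $t$ gives $\sum_kt_k^{2p+5}\le C$. With (7.5), this yields (C3) for $r=2p+5+d$.

To prove (7.6), fix a large constant $C_0$. If $t\le C_0A^{-1/2}$, use $\operatorname{card}\mathcal E\le A^p$. Suppose then that $t>C_0A^{-1/2}$, and let $t_k\ge t$. By (7.4) there is an $i$ with $k_i,l_i\ge ctA$. Next apply (7.3) with $h=k$. Its first term can be absorbed because $tA>C_0$, so there is a $j$ with
$$\|(1-Q_{k_j}^j)s\|_\infty^2\ge ct\Lambda A\tau.\tag{7.7}$$
By Lemma 7.1 the left side is at most $C\lambda_lk_j\tau$, so $k_j\ge ctA$.

For cubes, $l_j=l_i$. For rectangles, $A=\Lambda$, and $i\ne j$ would give $A\ge k_ik_j\ge c^2t^2A^2$, which is impossible for large $C_0$. In either case
$$l_j\ge ctA.\tag{7.8}$$
Given $k_j$, the other coordinates of $k$ are determined for cubes, and are at most $C/t$ for rectangles. So fix a $j$ for which (7.8) holds and (7.7) holds for some $k\in\mathcal E$. It suffices to show that the $j$th coordinates of the members of $\mathcal E$ take at most $Ct^{-4}$ values.

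By (7.7) we can fix the variables other than $x_j$ so that the resulting section $\phi\in U_{l_j}$ of $s$ satisfies $\|(1-Q_{k_j})\phi\|_\infty^2\ge ct\Lambda A\tau$. For any $k'\in\mathcal E$, the function
$$(1-Q_{k_j'}^j)s=(1-Q_{k_j'}^j)(s-s_{k'})$$
has squared norm at most $\tau$. For each fixed $x_j$ it lies in $\bigotimes_{i\ne j}U_{l_i}$, for which $\nu\le C\lambda_l/l_j$. Integrating over $x_j$ and using (7.8), we get
$$\|(1-Q_{k_j'})\phi\|^2\le C\Lambda\tau/(tA)=:\tau'.$$
Since $\|(1-Q_{k_j})\phi\|_\infty^2\ge ct^2A^2\tau'$, Lemma 7.2 leaves at most $Ct^{-4}$ values for $k_j'$. This proves (7.6). □

PROOF OF THEOREM 3.4. We check (C1)–(C3) with $q_0=q$. Let $\psi_i$ be the tensor product B-spline basis of $S_k$. These functions are nonnegative and sum to one. At most $(v+1)^p$ are nonzero at any point, and their supports have volume at most $C/\lambda_k$. The matrix $\Gamma=(\lambda_k\int\psi_i\psi_{i'}dF)$ has eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. These facts follow from the univariate ones [DeVore and Lorentz (1993), Chapter 5] and the bounds on $f$.

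The upper half of (C1) holds as before. For the lower half, use a B-spline with $\psi_i(x)\ge(v+1)^{-p}$.

Condition (C2) is known [Demko (1977), Huang (2003)], and we recall the argument. We have $\Gamma^{-1}=c_2^{-1}\sum_{j\ge0}(\mathrm{Id}-\Gamma/c_2)^j$. The $j$th power has norm at most $(1-c_1/c_2)^j$, and its $(i,i')$ entry vanishes when $|i-i'|_\infty>jv$. So the entries of $\Gamma^{-1}$ decay geometrically, and its absolute row sums are bounded. Now (C2) follows from
$$W_k(x,x')=\lambda_k\sum_{i,i'}\psi_i(x)(\Gamma^{-1})_{ii'}\psi_{i'}(x').$$

Hence (7.3) holds for splines. The argument for (7.4), with the spline part of Lemma 7.1, gives $\|s_k-s\|_\infty^2\le C\Lambda\tau$. The sum in (C3) is therefore at most $C\Lambda^{p-r(q/2-1)}$, which is at most $C/\Lambda$ for large $r$. Apply Theorem 4.3 with $\beta=0$. □

PROOF OF LEMMA 5.1. (i) An indicator in $S_k$ is constant on each cell, so its integral is rational. Suppose that $\int m_\omega dF=\sum_ia_i^{-d}$ were rational with denominator $h$. Then $ha_j^d\sum_{i>j}a_i^{-d}$ would be a positive integer for every $j$, although it tends to zero by (5.1). For the moments, (5.2) and (5.3) give
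$$E\{\Phi(|Y|)+Y^2\}\le\Psi(1)+\sum_jF(G_j)\Psi(\sigma_j)\le\Psi(1)+1.$$

(ii) Let $P_{\omega,j}$ be the law of a sample of size $n_j$ from (3.1) with $m=m_{\omega,j}$. By (5.1) and (5.3), $m_\omega$ and $m_{\omega,j}$ differ on a set of measure at most $2^{-j}/n_j\le\delta_j$. So the two sample laws are within $2^{-j}$ in total variation, and the triangle inequality gives
$$P_\omega(\|\check m_{n_j}-m_\omega\|^2<\delta_j)\le2^{-j}+P_{\omega,j}(\|\check m_{n_j}-m_{\omega,j}\|^2<4\delta_j).\tag{7.9}$$

Fix $\omega_1,\dots,\omega_{j-1}$ and let $\omega_j$ vary. By (5.2), the $2^j$ events on the right of (7.9) are disjoint. The regression functions involved differ only on $G_j$, where $\sigma\ge\sigma_j$ almost everywhere. So the Kullback–Leibler divergence between any two of the laws is at most
$$n_jF(G_j)/(2\sigma_j^2)\le4^{-j}/2.$$
By Pinsker's inequality, each law is within $2^{-j}$ in total variation of the one with $\omega_j=1$. The average over $\omega_j$ of the right side of (7.9) is therefore at most $3\cdot2^{-j}$.

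Now let the $\omega_j$ be independent and uniform. The sum over $j$ of the left side of (7.9) has finite expectation. Its terms thus tend to zero for almost every $\omega$.

(iii) By (5.2) and (5.3), $\lambda_{k(j)}\le\sqrt{n_j}$, so $k(j)\in D_{n_j}$. By (5.1) and (5.3), $n_jb_{k(j)}\le1$. The claim follows from (6.1), (6.2) and Markov's inequality, since $E\|\zeta_k\|^2=w_k\le C\lambda_kEY^2$. □

PROOF OF THEOREM 3.1. When $n_j\ge1$, its definition gives
$$n_j\delta_j\ge\sigma_j^2/(2\cdot4^jB_j^2).\tag{7.10}$$
Suppose that the first $j-1$ stages have been chosen, so that $B_j$ is fixed. Put $\sigma_j^2=2j4^jB_j^3N_j^d$ and let $N_j\to\infty$. Then $\sigma_j^{q_*}$ is a fixed multiple of $N_j^{d+1}$, and $n_j$ is of order $N_j^{2d+1}$.

For every $\epsilon>0$ we have $\Phi(y)+y^2\le\epsilon y^{q_*}+C_\epsilon$, and hence $\Psi(s)=o(s^{q_*})$. So (5.3) holds once $N_j$ is large enough. Fix such an $N_j$ and continue by induction.

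By (7.10), $n_j\delta_j\ge jB_jN_j^d$. Parts (ii) and (iii) of Lemma 5.1 now give (3.2), and part (i) gives the remaining assertions. □

PROOF OF THEOREM 3.3(ii). Here $\Psi(s)\le C's^q$ for $s\ge1$. At stage $j$ put $\sigma_j^q=N_j^{d+1}/(2^jC'B_j)$ and let $N_j\to\infty$. Since $2(d+1)=dq_*$, we have, with constants depending on $j$ and the earlier stages,
$$n_j\asymp N_j^{(d+1)(q+2)/q},\qquad n_j\delta_j\asymp N_j^{d\gamma},\qquad n_j^\rho\asymp N_j^{d(\gamma-1)}.$$
Recall that $\gamma>1$ and $\beta_n\to0$. We can therefore fix $N_j$ so large that $\sigma_j\ge1$, (5.3) holds, and
$$n_j\delta_j\ge j\big\{B_jN_j^d+\beta_{n_j}(B_jN_j^d)^\gamma+\beta_{n_j}n_j^\rho B_jN_j^d\big\}.$$
Bound each of the two minima by its value at $k(j)$, and apply (5.2) and Lemma 5.1. □
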